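# Rounds Versus Function Values in High-Dimensional Zeroth-Order Minimization: Limits on Reusing Hessian Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Incremental Hessian estimators save function evaluations by carrying curvature information from one iteration to the next. We determine how much local convergence speed such reuse can buy. We consider exact values of a $C^p$ function, for any fixed $p\ge4$, near a nondegenerate minimizer, and let the dimension $d$ tend to infinity. Queries are made in parallel rounds, and methods may be randomized and have unlimited memory. Let $D=d(d+1)/2$. With $\theta D$ values per round on average, the logarithm of the best order per round tends to the piecewise linear function of $\theta$ through the points $(1/m,\log(m+1)/m)$, $m=1,2,\dots$. This is attained by rebuilding the Hessian from scratch at intervals. In particular, quadratic convergence needs $(1-o(1))D$ values per round. If every round is limited to $\theta D$ values, the best order is discontinuous in $\theta$. It tends to $2$ for $\theta>1$, to $\sqrt3$ for $3/4<\theta<1$, and to the real root of $\rho^3=\rho+3$ for $2/3<\theta<3/4$. The last two orders are attained by a new incremental estimator.

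**INDEX TERMS** Estimation, federated learning, finite difference methods, lower bounds, order of convergence.

## I. INTRODUCTION

A Newton step built from function values costs about $D=d(d+1)/2$ evaluations, one for each distinct entry of the Hessian. Maritan, Schenato and Dey [1] propose to lower this cost by keeping a Hessian estimate and correcting it along $r(k)$ random directions at iteration $k$, with the update of Leventhal and Lewis [2]. An iteration of their federated algorithm FedZCR is one batch of $2r(k)+1$ function values.

Their paper raises two questions about $r(k)$. Its Remark 6 concerns how many directions keep the local quadratic convergence of the earlier method FedZeN [3]. Its Section IV-A compares increasing, constant and decreasing schedules experimentally, in search of the best balance between iterations and evaluations. The analysis in [1] gives sufficient conditions for one estimator. It leaves open what another estimator or schedule could achieve.

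We answer both questions for the local order of convergence in high dimension. The answer depends on whether the budget limits the average batch or every batch.

### A. PRELIMINARIES AND RELATED WORK

*Reusing a full Hessian:* Taking $m$ Newton-type steps with one Hessian gives order $m+1$. This is the method of Traub and Shamanskii [4], [5], whose finite-difference efficiency was studied by Brent [6]. Global guarantees for such lazy updates are given in [7], [8], [9]. The method that matches our average-budget bound is this classical one.

*Refreshing part of the Hessian:* Byrd, Schnabel and Shultz [10] use parallel evaluations to measure part of the Hessian at each iteration, along coordinate or conjugate directions. This is the closest precedent for our estimator. If every entry is refreshed once in two rounds, the standard error estimate $e_{k+1}=O(e_ke_{k-1})$ gives order $(1+\sqrt5)/2\approx1.618$. Block quasi-Newton methods such as [11] have explicit superlinear rates.

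*Maximal order:* Brent, Winograd and Wolfe [12] bound the order of scalar iterations with memory. Colbrook [13] recently proved the Kung–Traub conjecture for scalar iterations without memory, including a version for grouped evaluations. These one-dimensional results do not involve partially known Hessians. Arjevani, Shamir and Shiff [14] prove a $\log\log(1/\epsilon)$ lower bound for an oracle that returns the whole Hessian.

*Oracle lower bounds:* Recent work treats the trade-off between whole gradients and whole Hessians [15], [16], exact function values [17], and adaptive rounds [18]. Those results concern global complexity. We know of no earlier sharp bound on the local order when a round can afford only a fraction of a Hessian.

### B. CONTRIBUTION AND ORGANIZATION

All results assume exact arithmetic and a nondegenerate minimizer. The lower bounds hold for convex functions of any fixed finite smoothness, as $d\to\infty$.

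1) For an average budget of $N$ values per round, $d\le N=O(d^2)$, we find the logarithm of the optimal order up to a factor $1+o(1)$. At this precision, no incremental estimator or schedule improves on rebuilding the Hessian at intervals.

2) For a cap of $\theta D$ values in every round, we obtain the following limiting orders.

| Cap | Best order per round |
|---|---|
| $\theta>1$ | $2$ |
| $3/4<\theta<1$ | $\sqrt3\approx1.732$ |
| $2/3<\theta<3/4$ | $\rho_*\approx1.672$, where $\rho_*^3=\rho_*+3$ |
| $1/2<\theta\le2/3$ | between $\sqrt{1+\sqrt3}\approx1.653$ and $\rho_*$ |
| $\theta<1/2$ | at most $4^{1/3}\approx1.587$ |

We do not determine the exact value in the last two rows.

Section II presents the lower bounds, and Section III the methods that match them. Proofs are in the appendices.

## II. LIMITS OF INCREMENTAL HESSIAN ESTIMATION

Notation: Norms are Euclidean or spectral, logarithms are natural, and $[d]=\{1,\dots,d\}$. The space of real symmetric $d\times d$ matrices is $\mathrm{Sym}$. For subspaces $S\subseteq\mathrm{Sym}$ and $U\subseteq\mathbb R^d$, $SU$ is the span of all $Aw$ with $A\in S$, $w\in U$. We put $\gamma=1/\log d$.

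Let $\phi:[0,\infty)\to\mathbb R$ satisfy
$$\phi(0)=0,\qquad \phi(1/m)=\frac{\log(m+1)}m\quad(m=1,2,\dots),$$
and be affine between consecutive points $1/m$ and constant on $[1,\infty)$. On $[0,1]$ it interpolates the concave increasing function $\theta\log(1+1/\theta)$. Hence $\phi$ is concave and nondecreasing, and $\phi(\theta)\sim\theta\log(1/\theta)$ as $\theta\to0$.

### A. PROBLEM FORMULATION

Fix an integer $p\ge4$. Let $\mathcal F_p$ consist of the convex $f\in C^p(\mathbb R^d)$ that have bounded derivatives of orders $1,\dots,p$ and a minimizer $x^\star$ with $\nabla^2f(x^\star)\succ0$. These functions satisfy Assumption 1 of [1].

A *query* specifies a point and a linear combination of the partial derivatives of orders $0,\dots,p$ at that point. It returns one real number. Function values and exact directional curvatures are examples. Our lower bounds allow all such queries, while our methods use only function values.

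A *method* receives a point $x_0$ and a number $h>0$. In round $k$ it makes $n_k\ge1$ queries simultaneously and then reports $x_k$. All its choices, including $n_k$, are measurable functions of the answers received so far and of a random seed. Write $R_K=n_1+\dots+n_K$. The method has *average budget* $N$ if $\limsup R_K/K\le N$ on every run. It has *cap* $N$ if always $n_k\le N$.

**Definition 1 (Order):** The order of a run is
$$\rho=\limsup_{K\to\infty}\Big(\max\Big\{1,\log\frac1{\|x_K-x^\star\|}\Big\}\Big)^{1/K}.$$
A method *attains* $\rho_0$ if every $f\in\mathcal F_p$ has an $h_f>0$ such that, whenever $\|x_0-x^\star\|\le h\le h_f$, we have $\rho\ge\rho_0$ with positive probability. The suprema of the orders attained with average budget $N$ and with cap $N$ are $\rho_d^{\rm avg}(N)$ and $\rho_d^{\rm cap}(N)$.

### B. BOUNDS FOR A RANDOM CUBIC

We first study a problem with finitely many unknowns. Identify polynomials of degree at most three with their coefficient vectors in $\mathbb R^\nu$, $\nu=\binom{d+3}3$. Let $\mathcal C$ be the set of such polynomials $g_0$ with $g_0(0)=0$, $\nabla g_0(0)=0$, and $\frac12I\preceq\nabla^2g_0\preceq\frac32I$ on the unit ball. Consider
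$$g=g_0+\epsilon\xi,\qquad g_0\in\mathcal C,\quad \xi\text{ uniform in the unit ball of }\mathbb R^\nu.\tag{1}$$
For $\epsilon$ below a rational threshold $\epsilon_{\max}(d)>0$, we have $\frac14I\preceq\nabla^2g\preceq2I$ on the unit ball, and $g$ has a unique critical point $y^\star$ there, with $\|y^\star\|\le4\epsilon$.

A *strategy* with schedule $(n_1,\dots,n_T)$ knows $g_0$ and $\epsilon$. In round $t$ it chooses $n_t\ge1$ vectors $a\in\mathbb R^\nu$, measurably in the earlier answers, and receives the numbers $\langle a,\xi\rangle$. It then outputs an estimate $\hat y$ of $y^\star$. We allow $T=0$ and write $R=\sum_t n_t$.

To follow the powers of $\epsilon$, we use the field $\mathbb K$ of real Puiseux series in $\epsilon$. Let $\operatorname{val}$ denote the lowest exponent occurring in a series, vector or matrix, with $\operatorname{val}0=\infty$. Put $\mathcal O=\{z\in\mathbb K:\operatorname{val}z\ge0\}$. For an object with entries in $\mathcal O$, a bar denotes its constant term.

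**Definition 2 (Generic run):** A generic run with a given schedule consists of a point $\xi\in\mathbb R^\nu$ whose coordinates are algebraically independent over $\mathbb Q$, and the following objects over $\mathbb K$:

- a polynomial $g_0$ whose coefficients are algebraic over $\mathbb Q(\epsilon)$;
- $n_t$ measurement vectors for each round $t$, algebraic over the field generated by $\epsilon$ and the answers of earlier rounds;
- an output $\hat y$, algebraic over the field generated by $\epsilon$ and all answers;
- a critical point $y^\star\in\mathcal O^d$ of $g=g_0+\epsilon\xi$, such that $Q=\nabla^2g(y^\star)$ has entries in $\mathcal O$ and $\bar Q\succ0$.

Strategies need not be algebraic, but it suffices to study these runs.

**Lemma 1 (Reduction to generic runs):** Fix a schedule with $R<\nu$ and a positive integer $\Lambda$. Suppose every generic run has $\operatorname{val}(\hat y-y^\star)<\Lambda$. Then there are $C,\kappa>0$ such that
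$$\mathbb P\big(\|\hat y-y^\star\|\le\epsilon^\Lambda\big)\le C\epsilon^\kappa$$
for every $0<\epsilon<\epsilon_{\max}$, every $g_0\in\mathcal C$ and every strategy with this schedule.

The next lemma is the core of the argument. Informally, after round $t$ the minimizer is still uncertain by at least $\epsilon^{c-1}$ in the directions $U_t(c)$, and the Hessian by at least $\epsilon^c$ in the directions $S_t(c)$.

**Lemma 2 (Propagation of uncertainty):** For every generic run there are subspaces $U_t(c)\subseteq\mathbb R^d$ and $S_t(c)\subseteq\mathrm{Sym}$, indexed by $0\le t\le T$ and integers $c$, with the following properties. In (b)–(d), $t<T$.

(a) $U_0(2)=\mathbb R^d$. If $U_T(c)\ne0$, then $\operatorname{val}(\hat y-y^\star)<c$.

(b) $S_{t+1}(b)\,U_t(c)\subseteq U_{t+1}(b+c)$.

(c) $S_{t+1}(c)$ is a subspace of $S_t(c)$ of codimension at most $n_{t+1}$.

(d) $\big(D-\dim S_{t+1}(c)\big)\dim U_t(c)\le3R$.

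Rule (d) limits the value of old measurements. When $R$ is much smaller than $d^3$, uncertainty about the minimizer in many directions makes almost the whole Hessian there uncertain.

Divide a schedule greedily into *epochs*. An epoch that starts at round $s+1$ ends at the largest $t\le T$ with
$$n_{s+2}+\dots+n_t\le(1-\gamma)D.\tag{2}$$
Its length is $t-s\ge1$. Let $m_1,m_2,\dots$ be the lengths of the epochs. Call the schedule *$\Lambda$-slow* if $R\le d^{5/2}$ and at least one of the following holds:
$$2\prod_i(m_i+1)\le\Lambda,\tag{3}$$
$$n_t\le(3/4-\gamma)D\ \text{ for all }t,\quad\text{and}\quad4\rho_*^T\le\Lambda.\tag{4}$$

**Lemma 3 (Slow schedules):** For all sufficiently large $d$, every generic run with a $\Lambda$-slow schedule has $\operatorname{val}(\hat y-y^\star)<\Lambda$.

### C. BOUNDS ON THE ORDER OF CONVERGENCE

Nesting copies of (1) at smaller and smaller scales gives one distribution that is hard for all methods.

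**Theorem 1 (Limits on the order):** Fix $p\ge4$. There are numbers $\eta_d\to0$ and, for every sufficiently large $d$, a random $f\in\mathcal F_p$ such that the following hold almost surely for each method and each fixed input.

(i) With average budget $N$,
$$\log\rho\le(1+\eta_d)\,\phi(N/D)+\eta_dN/D.$$

(ii) With cap $(1-\gamma)D/(m-1)$, where $m\ge2$ is an integer,
$$\log\rho\le\frac{\log(m+1)}m+\eta_d.$$

(iii) With cap $(3/4-\gamma)D$,
$$\log\rho\le\log\rho_*+\eta_d.$$

The minimizer of $f$ lies in the unit ball, where $\frac12I\preceq\nabla^2f\preceq\frac32I$.

## III. APPLICATION TO FEDERATED LEARNING

### A. FEDERATED DERIVATIVE ESTIMATION

As in [1], let $f$ be the average of the clients' losses. Given an iterate $x_k$ and a basis $V_k=[v_1,\dots,v_d]$, set $\mu_k=h^{2^{k+1}}$ and
$$\hat g_{k,i}=\frac{f(x_k+\mu_kv_i)-f(x_k)}{\mu_k},\tag{5}$$
$$b^k_{ij}=\frac{f(x_k+\mu_kv_i+\mu_kv_j)-f(x_k+\mu_kv_i)-f(x_k+\mu_kv_j)+f(x_k)}{\mu_k^2}.\tag{6}$$
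These are linear in $f$, so the server obtains them by averaging. Formula (5) takes $d+1$ values per client, and each unordered pair in (6) takes one more.

**Remark 1:** Theorem 1 bounds the work per client even if clients use different points, because one client may hold a multiple of $f$ and the others zero. A round here is a batch of simultaneous queries, as in an iteration of FedZCR. A client that adapts its queries between two communications uses several rounds.

### B. TWO METHODS

The *periodic method* has a parameter $\theta\in(0,1]$ and is the scheme of [4], [5]. It uses $V_k=I$ and steps $x_{k+1}=x_k-H_k^{-1}\hat g_k$. At the iterations $k=\lfloor i/\theta\rfloor$, $i=0,1,\dots$, it measures the full matrix $H_k=b^k$. At all other iterations it keeps $H_k=H_{k-1}$.

The second method is incremental. It alternates between two disjoint symmetric sets $\Omega_0,\Omega_1\subseteq[d]^2$ of entries that it skips. Write $\Omega_k=\Omega_{k\bmod2}$.

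**Algorithm 1: Dual-basis estimation.**

*Initialization.* Compute a full finite-difference Hessian $H_{-1}$ at $x_0$ with step $\mu_0$, using as many rounds as the cap requires. Set $V_{-1}=V_0=H_{-1}^{-1/2}$, and initialize $(b^{-1}_{ij})$ to the identity matrix.

*For $k=0,1,\dots$:*

1. In one round, obtain $\hat g_k$ and the $b^k_{ij}$ with $(i,j)\notin\Omega_k$.
2. Let $H_k$ be the symmetric matrix satisfying
$$(V_k^\top H_kV_k)_{ij}=b^k_{ij}\ \text{ off }\Omega_k,\qquad(V_{k-1}^\top H_kV_{k-1})_{ij}=b^{k-1}_{ij}\ \text{ on }\Omega_k.\tag{7}$$
3. Set $V_{k+1}=H_k^{-1}V_k^{-\top}$ and $x_{k+1}=x_k-V_{k+1}\hat g_k$.

Step 3 makes consecutive bases dual with respect to $H_k$. The errors due to old entries then multiply like matrices supported on the sets $\Omega_k$. We choose these sets so that short products vanish. Below, the $I_i$ partition $[d]$, with sizes rounded to integers.

| Pattern | Sizes | $\Omega_0$ | $\Omega_1$ | Values per round |
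|---|---|---|---|---|
| A | two halves | $I_1^2$ | $I_2^2$ | $\frac34D+O(d)$ |
| B | three thirds | $(I_1\cup I_2)^2\setminus I_2^2$ | $(I_2\cup I_3)^2\setminus I_2^2$ | $\frac23D+O(d)$ |
| C | $I_1$ of size $d/\sqrt2$ | $[d]^2\setminus I_1^2$ | $I_1^2$ | $\frac12D+O(d)$ |

**Remark 2:** The bases depend on the data, so the shared seed of [1] cannot generate them. Clients can compute them if the server broadcasts the averages (5) and (6). The downlink then carries as many scalars as one client's uplink.

### C. CONVERGENCE ANALYSIS

**Theorem 2 (Attained orders):** Let $f$ have a Lipschitz Hessian near a critical point $x^\star$ with $\nabla^2f(x^\star)\succ0$. Suppose $\|x_0-x^\star\|\le h$, with $h$ sufficiently small.

(i) The periodic method has average budget $\theta D+d+1$ and order at least $e^{\phi(\theta)}$.

(ii) Algorithm 1 is well defined. With patterns A, B and C, its order is at least $\sqrt3$, $\rho_*$ and $\sqrt{1+\sqrt3}$, respectively.

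Combining Theorems 1 and 2 gives the main result.

**Theorem 3 (Optimal orders):** Fix $p\ge4$ and let $d\to\infty$.

(i) For every fixed $\Theta\ge1$, uniformly for $d\le N\le\Theta D$,
$$\log\rho_d^{\rm avg}(N)=(1+o(1))\,\phi(N/D).$$

(ii) For fixed $\theta$,
$$\rho_d^{\rm cap}(\theta D)\to\begin{cases}2,&\theta>1,\\ \sqrt3,&3/4<\theta<1,\\ \rho_*,&2/3<\theta<3/4.\end{cases}$$
For $1/2<\theta\le2/3$, all limit points lie in $[\sqrt{1+\sqrt3},\rho_*]$. For $0<\theta<1/(m-1)$, with $m\ge2$ an integer, all limit points are at most $(m+1)^{1/m}$.

**Remark 3:** For fixed $\theta<1$ and large $d$, no method with average budget $\theta D$ converges quadratically on $\mathcal F_p$. Warm starts therefore cannot save a fixed fraction of the cost of a fresh Hessian at that rate. The experiments of [1] use $O(d)$ values per iteration. With average budget $\beta d$, for fixed $\beta\ge1$, the best order is $1+(2\beta+o(1))(\log d)/d$. These statements concern the high-accuracy limit and do not rank methods at a fixed accuracy.

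## IV. CONCLUSION

In high dimension, periodic reconstruction of the Hessian gives the asymptotically best trade-off between rounds and function values near a nondegenerate minimizer. When every round is capped, the best order jumps at one, three quarters and one half of the cost of a Hessian. Dual-basis estimation is asymptotically optimal for $2/3<\theta<3/4$ and $3/4<\theta<1$. The exact order for smaller caps, and the effect of inexact evaluations, remain open.

## APPENDIX A
## PROOFS OF SECTION II

We use four standard facts of real algebraic geometry [19], [20].

- **(F1)** Sets defined by first-order formulas with rational coefficients are semialgebraic over $\mathbb Q$. A formula has the same truth value in a real closed field and in any real closed extension.
- **(F2)** In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
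- **(F3)** A family of nonempty sets that is semialgebraic over $\mathbb Q$ has a choice function that is semialgebraic over $\mathbb Q$.
- **(F4)** Germs at $0^+$ of semialgebraic functions form a real closed subfield of the real closed field $\mathbb K$, through their Puiseux expansions. A formula holds for germs exactly when it holds for all small $\epsilon>0$.

Generic points and derivations are familiar tools in algebraic complexity [21]. Hiding successive perturbations near the solution is a classical device in bounds on the order; compare [12].

### 1) PROOF OF LEMMA 1

*A volume bound.* Consider a semialgebraic family of sets $A\subseteq[-1,1]^m$. We claim that a member containing no axis-parallel closed cube of side $\delta$ has volume at most $C\delta$, with $C$ depending only on the family.

Let $\mathbf e_i$ be the coordinate vectors. Put $A_0=A$ and $A_i=\{x:x+[0,\delta]\mathbf e_i\subseteq A_{i-1}\}$. By (F1) and (F2), each line parallel to $\mathbf e_i$ meets $A_{i-1}$ in boundedly many intervals. Passing to $A_i$ removes length at most $\delta$ from each. Hence $\operatorname{vol}(A_{i-1}\setminus A_i)=O(\delta)$. Since $A_m$ is empty, the claim follows.

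*A game.* By Gram–Schmidt we may assume that all measurement vectors are orthonormal, replacing redundant ones by new ones. After the output, add a stage $T+1$ with $n_{T+1}=\nu-R$ measurements that complete the basis. The answers now determine $\xi$. Include the choice of $g_0\in\mathcal C$ in the first move, and $\hat y$ in the last.

The player wins if $\|\xi\|\le1$ and $\|\hat y-y^\star\|\le\epsilon^\Lambda$. The legal moves and winning plays are semialgebraic over $\mathbb Q$, jointly in $\epsilon$. In a winning play, every answer lies in $[-1,1]$.

The uniform density on the ball is at most a constant times the standard Gaussian density. It therefore suffices to bound the winning probability for Gaussian $\xi$. The answers at each stage are then independent standard Gaussians given the past.

Define *$\delta$-good* positions by backward induction. A finished play is good if it wins. An earlier position is good if there are a legal move and a cube of side $\delta$ such that all answers in that cube lead to good positions. By (F1), goodness is semialgebraic over $\mathbb Q$ in $\epsilon$, $\delta$ and the position. It is preserved when $\delta$ decreases.

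From a position that is not good, the volume bound shows that any move leads to a good position with probability $O(\delta)$. Thus, if the initial position is not $\delta$-good, every strategy wins with probability $O(\delta)$, uniformly in $\epsilon$.

Let $\delta(\epsilon)\in[0,2]$ be the supremum of the $\delta$ for which the initial position is good, or zero if there are none. This function is semialgebraic, so it has a limit at $0^+$. If the limit is zero, (F4) gives $\delta(\epsilon)<\epsilon^\kappa$ for some $\kappa>0$ and all small $\epsilon$. The lemma follows, after enlarging $C$ to cover the remaining $\epsilon$.

*A positive limit is impossible.* If the limit is positive, the initial position is $\delta_0$-good for a rational $\delta_0>0$ and all small $\epsilon$. By (F3), there is a strategy, semialgebraic over $\mathbb Q$ jointly in $\epsilon$, that plays a witnessing move at good positions and a legal move elsewhere. The Gaussian density exceeds $1/5$ on $[-1,1]$, so this strategy wins with probability at least $(\delta_0/5)^\nu$.

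The set of $\xi$ on which it wins for infinitely many $\epsilon=1/i$ has at least the same measure. It therefore contains a point with algebraically independent coordinates. Fix that point. The set of winning $\epsilon$ is semialgebraic and accumulates at zero, so it contains all small $\epsilon>0$.

Take the germs of the moves, the answers and $y^\star$. Each move is a function, semialgebraic over $\mathbb Q$, of $\epsilon$ and the earlier answers. The elements of $\mathbb K$ algebraic over these arguments form a real closed field, which contains the move by (F1). The bounds following (1) give the required properties of $y^\star$ and $Q$. We have obtained a generic run with $\operatorname{val}(\hat y-y^\star)\ge\Lambda$, contrary to the hypothesis. ∎

### 2) PROOF OF LEMMA 2

For a subspace $W\subseteq\mathbb K^m$, write $W^\circ=W\cap\mathcal O^m$. Taking an orthonormal basis over $\mathbb K$ shows that
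$$\dim_{\mathbb R}\overline{W^\circ}=\dim_{\mathbb K}W.\tag{8}$$
For an $\mathcal O$-module $L$ of vectors or matrices, define the real vector space
$$L[c]=\{\overline{\epsilon^{-c}w}:w\in L,\ \operatorname{val}w\ge c\}.$$

*Derivations.* Derivations extend along field extensions in characteristic zero. Hence the derivations $\partial/\partial\xi_i$ of $\mathbb Q(\xi)$ extend to derivations $\partial_i$ of $\mathbb R$. Extend them to $\mathbb K$ coefficient by coefficient.

For $G\in\mathcal O^\nu$, put $\partial_G=\sum_iG_i\partial_i$, acting entrywise on vectors and on the coefficients of polynomials. Then
$$\partial_G\xi=G,\qquad\partial_G\epsilon=0,\qquad\operatorname{val}\partial_Gz\ge\operatorname{val}z.$$
Regard $G$ as a polynomial. Applying $\partial_G$ to $\nabla g(y^\star)=0$ gives
$$\partial_Gy^\star=-\epsilon Q^{-1}\nabla G(y^\star).\tag{9}$$
Here we used that a derivation vanishing on a subfield vanishes on everything algebraic over it, so $\partial_Gg_0=0$.

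Let $W_t\subseteq\mathbb K^\nu$ be the common kernel of the measurements in rounds $1,\dots,t$, and let $G\in W_t^\circ$. If $\partial_G$ annihilates the answers before round $s$, it annihilates each measurement vector $a$ of round $s$. If also $s\le t$, then $\partial_G\langle a,\xi\rangle=\langle a,G\rangle=0$.

By induction, $\partial_G$ annihilates all answers through round $t$ and all measurement vectors through round $t+1$. Differentiating $\langle a,F\rangle=0$ now gives
$$G\in W_t^\circ,\quad F\in W_{t+1}^\circ\quad\Longrightarrow\quad\partial_GF\in W_{t+1}^\circ.\tag{10}$$
Also $\partial_G\hat y=0$ for $G\in W_T^\circ$.

Define the $\mathcal O$-modules
$$L_t=\{\epsilon\,\partial_Gy^\star:G\in W_t^\circ\},\qquad M_t=\{\epsilon\nabla^2F(y^\star):F\in W_t^\circ,\ \nabla F(y^\star)=0\},$$
and set
$$U_t(c)=\bar Q^{1/2}L_t[c],\qquad S_t(c)=\bar Q^{-1/2}M_t[c]\,\bar Q^{-1/2}.$$

*(a)* Taking linear $G$ in (9) gives $L_0[2]=\mathbb R^d$. If $L_T[c]\ne0$, some $G\in W_T^\circ$ satisfies
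$$c-1=\operatorname{val}\partial_Gy^\star=\operatorname{val}\partial_G(y^\star-\hat y)\ge\operatorname{val}(y^\star-\hat y).$$

*(b)* Let $G\in W_t^\circ$, and let $F\in W_{t+1}^\circ$ satisfy $\nabla F(y^\star)=0$. Applying $\partial_G$ to this equation gives
$$\nabla(\partial_GF)(y^\star)=-\nabla^2F(y^\star)\,\partial_Gy^\star.$$
By (10), $G'=\partial_GF$ lies in $W_{t+1}^\circ$. By (9),
$$\epsilon\,\partial_{G'}y^\star=Q^{-1}\big(\epsilon\nabla^2F(y^\star)\big)\big(\epsilon\,\partial_Gy^\star\big).$$
Thus $Q^{-1}M_{t+1}L_t\subseteq L_{t+1}$. Taking coefficients of $\epsilon^{b+c}$ proves (b).

*(c)* The inclusion is immediate. Choose $F_1,\dots,F_k\in W_t^\circ$ that represent a basis of $M_t[c]$. The vectors $\beta\in\mathbb K^k$ with $\sum_i\beta_iF_i\in W_{t+1}$ form a subspace $W$ of dimension at least $k-n_{t+1}$. For $\beta\in W^\circ$, this sum represents the element of $M_{t+1}[c]$ with coordinates $\bar\beta$. Now apply (8).

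*(d)* Let $\mathcal T$ be the space of homogeneous cubics $\omega$ over $\mathbb K$ for which $F(y)=\omega(y-y^\star)$ lies in $W_{t+1}$. Its codimension among homogeneous cubics is at most $R$. For $\omega\in\mathcal T^\circ$ and $G\in W_t^\circ$, (10) shows that $W_{t+1}^\circ$ contains
$$(\partial_GF)(y)=(\partial_G\omega)(y-y^\star)-\nabla\omega(y-y^\star)^\top\partial_Gy^\star.$$
At $y^\star$, this polynomial has zero gradient and Hessian $-\nabla^2\omega(\partial_Gy^\star)$. Since $\nabla^2\omega(w)$ is linear in $w$, we get $\nabla^2\omega(w)\in M_{t+1}$ for all $w\in L_t$. Therefore
$$\nabla^2\bar\omega(w)\in M_{t+1}[c]\qquad\text{for all }w\in L_t[c].$$

If $Z\in\mathrm{Sym}$ is orthogonal to $M_{t+1}[c]$ and $w\in L_t[c]$, the differential operator $(\nabla^\top Z\nabla)(w^\top\nabla)$ consequently annihilates $\overline{\mathcal T^\circ}$. Homogeneous third-order operators with constant coefficients form the dual space of homogeneous cubics. By (8), the operators just found span a space of dimension at most $R$.

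Finally, for a space $X$ of linear forms and a space $Y$ of forms of degree $k$,
$$\dim\operatorname{span}(XY)\ge\frac{\dim X\,\dim Y}{k+1}.\tag{11}$$
Indeed, choose bases with distinct leading monomials in a monomial order. A monomial of degree $k+1$ is the leading monomial of at most $k+1$ products of basis elements. Applying (11) with $k=2$ proves (d). ∎

### 3) PROOF OF LEMMA 3

Put $u=\lceil d^{7/8}\rceil$ and $q=3d^{5/2}/u$. For large $d$,
$$2q/u\le u\le d/2,\qquad q+2ud+d<\gamma D.\tag{12}$$
Write $P(t,c)$ for the statement $\dim U_t(c)\ge u$. By Lemma 2(a), $P(0,2)$ holds, and it suffices to prove $P(T,c)$ for some $c\le\Lambda$. Letters below refer to the parts of Lemma 2.

*One round.* Assume $P(s,c)$. By (d), $S_{s+1}(c)$ has codimension at most $q$. If $z\perp U_{s+1}(2c)$ and $w\in U_s(c)$, then (b) makes $zw^\top+wz^\top$ orthogonal to $S_{s+1}(c)$. By (11) with $k=1$,
$$\operatorname{codim}U_{s+1}(2c)\le2q/u\le u.\tag{13}$$
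In particular, $P(s+1,2c)$ holds.

*An observation.* Let $X,X'\subseteq\mathbb R^d$ be subspaces with $\operatorname{codim}X\le u$ and $\dim X'<u$. Put $Y=X^\perp+X'$. The condition $AY=0$ imposes at most $2ud$ linear constraints on $A\in\mathrm{Sym}$.

If a nonempty product of such matrices maps $X$ into $X'$, then the product is zero. Indeed, it annihilates $Y$ and maps $Y^\perp\subseteq X$ into $Y$, while its range lies in $Y^\perp$.

*One epoch.* Assume $P(s,c)$ and (2), and put $m=t-s$. We claim $P(t,(m+1)c)$. The case $m=1$ is done, so let $m\ge2$.

By (c), $\dim S_t(c)\ge\gamma D-q>2ud$, and $S_t(c)\subseteq S_j(c)$ for all $j\le t$. By (b), for every $A\in S_t(c)$ the matrix $A^{m-1}$ maps
$$X=U_{s+1}(2c)\quad\text{into}\quad X'=U_t((m+1)c).$$
If the claim failed, (13) and the observation would give a nonzero symmetric $A$ with $A^{m-1}=0$. This is impossible. Applying the claim to successive epochs proves the lemma under (3).

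*Three small rounds.* Now assume (4), $P(s,a)$ and $P(s+1,b)$, with $s+3\le T$. We claim $P(s+3,3a+b)$.

By (c) and (d), the spaces $S_{s+2}(a)$ and $S_{s+3}(b)$ both have dimension at least $(1/4+\gamma)D-q$. By (b),
$$S_{s+3}(b)\,S_{s+2}(a)\,U_{s+1}(2a)\subseteq U_{s+3}(3a+b).$$
If the claim failed, the observation and (12) would give subspaces $S,S'\subseteq\mathrm{Sym}$, each of dimension greater than $D/4+d$, with $A'A=0$ for all $A\in S$ and $A'\in S'$.

Then $S\mathbb R^d$ and $S'\mathbb R^d$ are orthogonal, so one of them has dimension at most $d/2$. The symmetric matrices with range in that subspace form a space of dimension at most $\frac d4(\frac d2+1)=D/4+d/8$. This is a contradiction.

Thus $P(t,c_t)$ holds for the sequence $c_0=2$, $c_1=4$, $c_2=8$, $c_{t+3}=c_{t+1}+3c_t$. Induction gives $c_t\le4\rho_*^t$, so $c_T\le\Lambda$. ∎

### 4) PROOF OF THEOREM 1

*The function.* Put $\Lambda=\lceil\exp(d^{1/4})\rceil$. For a sufficiently small $\sigma_0>0$, depending on $d$ and $p$, define
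$$\epsilon_j=\sigma_j^p,\qquad\sigma_{j+1}=\tfrac12\sigma_j\epsilon_j^\Lambda.$$
With $\lambda=\log(2+p\Lambda)$, we have
$$\log\log(1/\sigma_j)\le\lambda j+\log\log(1/\sigma_0).\tag{14}$$

Let $f_0(x)=\psi(\|x\|)$, where $\psi(0)=\psi'(0)=0$ and $\psi''$ is smooth, nonnegative, equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $\chi$ be smooth, equal to one on the unit ball and supported in the ball of radius two. Take independent $\xi_0,\xi_1,\dots$ distributed as in (1). With $z_j$ the minimizer of $f_j$, set
$$f_{j+1}(x)=f_j(x)+\sigma_j^2\epsilon_j\,(\chi\xi_j)\Big(\frac{x-z_j}{\sigma_j}\Big).$$
The added term is supported in the closed ball $\mathcal B_j$ with center $z_j$ and radius $2\sigma_j$. Its $C^p$ norm is $O(\sigma_j^2)$. For small $\sigma_0$, induction gives the following properties.

- The function $f_j$ equals $f_0$ outside the unit ball, and $\|\nabla^2f_j-I\|\le1/2$ inside it. In particular it is convex.
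- On the ball with center $z_j$ and radius $\sigma_j$, both $f_j$ and $f_{j+1}$ are polynomials of degree at most three.
- On $\|y\|\le1$, the function $\sigma_j^{-2}\big(f_{j+1}(z_j+\sigma_jy)-f_j(z_j)\big)$ has the form (1), with $\epsilon=\epsilon_j$, $\xi=\xi_j$, and $g_0$ determined by $\xi_0,\dots,\xi_{j-1}$.
- Hence $z_{j+1}=z_j+\sigma_jy^\star$. As $\|y^\star\|\le4\epsilon_j$, the ball $\mathcal B_{j+1}$ lies within distance $\sigma_j$ of $z_j$.

The $C^p$ limit $f$ belongs to $\mathcal F_p$ and has minimizer $x^\star=\lim z_j$. It agrees with $f_j$ outside $\mathcal B_j$. Moreover,
$$x\notin\mathcal B_j\quad\Longrightarrow\quad\|x-x^\star\|\ge\sigma_j.\tag{15}$$

*Phases.* At time $k\ge0$, say that the method *names* $x_k$, followed by the query points of round $k+1$. Let $\tau_j$ be the first time it names a point of $\mathcal B_j$. Phase $j$ consists of rounds $\tau_j+1,\dots,\tau_{j+1}$.

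Let $\mathcal E_j$ be the event that $\tau_{j+1}<\infty$, the schedule of phase $j$ is $\Lambda$-slow, and one of the first $j^2+1$ points named at time $\tau_{j+1}$ lies in $\mathcal B_{j+1}$.

Condition on the seed and on $\xi_0,\dots,\xi_{j-1}$. This determines the run up to time $\tau_j$. Through round $\tau_{j+1}$, the answers for $f$ agree with those for $f_{j+1}$, and the latter are known affine functions of $\xi_j$. After rescaling, a point of $\mathcal B_{j+1}$ is within $\epsilon_j^\Lambda$ of $y^\star$.

Fix a slow schedule and a position in the list of named points. We obtain a strategy for (1) by simulating the method on $f_{j+1}$ and outputting that point, rescaled. If the method departs from the schedule or that point does not exist, the strategy continues arbitrarily. There are finitely many slow schedules, so Lemmas 1 and 3 give
$$\mathbb P(\mathcal E_j)\le C(j^2+1)\epsilon_j^\kappa,$$
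with $C,\kappa>0$ independent of $j$. By the Borel–Cantelli lemma, almost surely there is a $j_0$ such that no $\mathcal E_j$ with $j\ge j_0$ occurs.

Suppose $x_K\in\mathcal B_J$, and consider $j$ with $\max\{j_0,\sqrt{R_K}\}\le j<J$. If $\tau_{j+1}=K$, the first point named at that time lies in $\mathcal B_{j+1}$. Otherwise $\tau_{j+1}<K$, and at most $1+R_K\le1+j^2$ points are named then. In both cases phase $j$ is not slow.

At most $R_Kd^{-5/2}$ of these phases contain more than $d^{5/2}$ queries. Discard them. The number $J'$ of remaining phases satisfies
$$J\le J'+R_Kd^{-5/2}+\sqrt{R_K}+j_0+1.\tag{16}$$

*Counting epochs.* Each remaining phase violates (3). Call an epoch *complete* if it is not the last of its phase. The last epoch and the factor two in (3) together contribute at most $3\log d$ to the logarithm of the left side of (3).

Let the remaining phases contain $E$ complete epochs in total, of lengths $m_i$. Since $\sum_i m_i\le K$ and $\phi(0)=0$, concavity gives
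$$J'(\log\Lambda-3\log d)\le\sum_i m_i\,\phi(1/m_i)\le K\phi(E/K).\tag{17}$$
By maximality in (2), a complete epoch with rounds $s+1,\dots,t$ satisfies
$$n_{s+2}+\dots+n_{t+1}>(1-\gamma)D.\tag{18}$$
These ranges of rounds are disjoint, so $E\le R_K/((1-\gamma)D)$.

For each $K$, (16) and (17) bound $J$. Take the largest $J$ with $x_K\in\mathcal B_J$. By (15), $\|x_K-x^\star\|\ge\sigma_{J+1}$. If there is no such $J$, the error is at least $\sigma_0$. Apply (14), divide by $K$ and let $K\to\infty$. With average budget $N$,
$$\log\rho\le\frac{\lambda}{\log\Lambda-3\log d}\,\phi\Big(\frac N{(1-\gamma)D}\Big)+\lambda Nd^{-5/2}.$$
As $d\to\infty$, the first fraction tends to one and $\lambda Dd^{-5/2}\to0$. Concavity also gives $\phi(\theta/(1-\gamma))\le\phi(\theta)/(1-\gamma)$. This proves (i).

Under the cap in (ii), (18) forces every complete epoch to have length at least $m$. Hence $E\le K/m$ in (17), and the same calculation proves (ii).

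Under the cap in (iii), each remaining phase must violate the second condition of (4). Thus $J'(\log\Lambda-\log4)\le K\log\rho_*$. Using this in place of (17) proves (iii). ∎

## APPENDIX B
## PROOFS OF SECTION III

### 1) PROOF OF THEOREM 2

Write $A=\nabla^2f(x^\star)$ and $e_k=x_k-x^\star$. Implied constants depend only on $f$. If $V_k$ stays bounded, $\|e_k\|\le\delta_k$, $\mu_k\le\delta_k^2$ and $\delta_k$ is small, Taylor's theorem gives
$$\hat g_k=V_k^\top Ae_k+O(\delta_k^2),\qquad b^k_{ij}=(V_k^\top AV_k)_{ij}+O(\delta_k).\tag{19}$$

*(i)* Let $s\le k$ be the last iteration at which the Hessian was measured. Define $\delta_0=h$ and $\delta_{k+1}=C\delta_s\delta_k$, with $C\ge1$ large and $Ch<1$. These numbers decrease and satisfy $\delta_k\ge h^{2^k}$, so $\mu_k\le\delta_k^2$. By (19),
$$e_{k+1}=H_k^{-1}\big((H_k-A)e_k+O(\delta_k^2)\big)=O(\delta_s\delta_k).$$
Induction gives $\|e_k\|\le\delta_k$.

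A gap of $m$ iterations between Hessians raises $C\delta_s$ to the power $m+1$. All gaps $m_i$ equal $\lfloor1/\theta\rfloor$ or $\lceil1/\theta\rceil$, and $\phi$ is affine between their reciprocals. Over $K$ iterations, therefore,
$$\sum_i\log(m_i+1)=\sum_im_i\phi(1/m_i)=K\phi(\theta)+o(K).$$
This proves the stated order. The budget follows by counting the values in (5) and (6).

*(ii)* Define an increasing sequence $(\tilde c_k)_{k\in\mathbb Z}$ as follows.

- For pattern A, $\tilde c_k=3^{(k-3)/2}$.
- For pattern B, $\tilde c_k=\rho_*^{k-3}$.
- For pattern C, $\tilde c_{2i+3}=(1+\sqrt3)^i$ and $\tilde c_{2i+4}=\sqrt3(1+\sqrt3)^i$.

Put $c_k=\max\{1,\tilde c_k\}$ and $\delta_k=C^{-1}(Ch)^{c_k}$. We choose first a small $\eta>0$, then a large $C\ge1$, and then a small $h$. Note that $\delta_k=h$ for $k\le3$. Also $\mu_k\le\delta_k^2$ for $k\ge0$, since $c_k\le2^k$. We prove by induction that
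$$\|e_k\|\le\delta_k,\qquad\|V_k-A^{-1/2}\|\le\eta.\tag{20}$$
The initialization gives $V_{-1}=V_0=A^{-1/2}+O(h)$, as well as the second estimate of (19) for $k=-1$.

Assume (20) up to index $k$. The linear system (7) is a small perturbation of $H\mapsto A^{-1/2}HA^{-1/2}$, so its inverse is uniformly bounded. By (19), $H_k-A=O(\delta_{k-1})$. Off $\Omega_k$, the entries of $V_k^\top(H_k-A)V_k$ are $O(\delta_k)$. Thus
$$V_k^\top(H_k-A)V_k=E_k+O(\delta_k),$$
where $E_k$ is supported on $\Omega_k$ and $\|E_k\|=O(\delta_{k-1})$.

The basis update gives
$$V_{k+1}=H_k^{-1}H_{k-1}V_{k-1}=V_{k-1}+O(\delta_{k-2}).$$
Since $\sum_{k\ge0}\delta_{k-2}\to0$ as $h\to0$, the second part of (20) holds at $k+1$.

Set $w_k=V_k^{-1}e_k$. From $V_{k+1}^{-1}=V_k^\top H_k$ and (19),
$$w_{k+1}=V_k^\top H_ke_k-\hat g_k=E_kw_k+\zeta_k,\qquad\|\zeta_k\|=O(\delta_k^2).\tag{21}$$
For $k\le2$, this gives $\|e_{k+1}\|=O(h^2)\le h$, as required.

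The supports force the following products to vanish.

- In pattern A, $E_kE_{k-1}=0$.
- In pattern B, $E_kE_{k-1}E_{k-2}=0$. Both inner indices of a nonzero term would lie in $I_2$, where the middle factor vanishes.
- In pattern C, $E_kE_{k-1}E_{k-2}=0$ for odd $k$. Both inner indices would lie in $I_1$, where the middle factor vanishes.

In all cases, products of four consecutive factors vanish. For $k\ge3$, (21) therefore gives
$$w_{k+1}=\zeta_k+E_k\zeta_{k-1}+E_kE_{k-1}\zeta_{k-2}+E_kE_{k-1}E_{k-2}\zeta_{k-3}.$$
The four terms are $O(C^{-2}(Ch)^a)$, with respective exponents
$$a=2c_k,\qquad3c_{k-1},\qquad c_{k-1}+3c_{k-2},\qquad c_{k-1}+c_{k-2}+3c_{k-3}.$$

We check that each nonzero term has $a\ge c_{k+1}$. Since $c\ge\tilde c$ and $c_{k+1}=\tilde c_{k+1}$, it suffices to check this for $\tilde c$. All three sequences grow by at most a factor two in one step and three in two steps. This handles the first two terms, and hence pattern A. In pattern B, the third exponent equals $\tilde c_{k+1}$, by the definition of $\rho_*$.

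In pattern C, the values $\tilde c_3,\dots,\tilde c_7$ are
$$1,\quad\sqrt3,\quad1+\sqrt3,\quad3+\sqrt3,\quad4+2\sqrt3.$$
They satisfy
$$\tilde c_6=\tilde c_4+3\tilde c_3,\qquad\tilde c_7\le\tilde c_5+3\tilde c_4,\qquad\tilde c_7=\tilde c_5+\tilde c_4+3\tilde c_3.$$
Shifting the indices by two multiplies these relations by $1+\sqrt3$. They cover the third term for all $k$ and the fourth for even $k$.

Hence $\|e_{k+1}\|=O(C^{-1}\delta_{k+1})\le\delta_{k+1}$ for large $C$. This completes the induction. The order is at least $\lim c_k^{1/k}$, which has the stated values. ∎

### 2) PROOF OF THEOREM 3

Fix a method. By Fubini's theorem, there is an $f\in\mathcal F_p$ for which the applicable bounds of Theorem 1 hold almost surely for every rational input $(x_0,h)$. Rational inputs with $\|x_0-x^\star\|\le h\le h_f$ exist. The bounds therefore apply to $\rho_d^{\rm avg}$ and $\rho_d^{\rm cap}$.

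*(i)* Concavity gives $\phi(\theta)\ge\theta\log(2)/\Theta$ on $[0,\Theta]$. Thus Theorem 1(i) yields $\log\rho_d^{\rm avg}(N)\le(1+o(1))\phi(N/D)$ uniformly.

If $N\ge d\log d$, use the periodic method with $\theta=\min\{1,(N-d-1)/D\}$. The logarithm of its order is at least
$$\phi\Big(\frac{N-d-1}D\Big)\ge\Big(1-\frac{d+1}N\Big)\phi(N/D).$$

If $d\le N<N'=d\log d$, take the method for budget $N'$ and split its rounds into $N'/N$ parts on average. This is possible because each round has more than $d$ queries. The average budget becomes $N$, and the logarithm of the order is at least
$$(1-o(1))\frac N{N'}\,\phi(N'/D)=(1-o(1))\frac ND\log d=(1-o(1))\,\phi(N/D).$$

*(ii)* The upper bounds on the order follow from Theorem 1, since $\gamma\to0$ and a cap is also an average budget. For $\theta>1$, the periodic method with parameter one attains order two within the cap. For $\theta>3/4$, $\theta>2/3$ and $\theta>1/2$, patterns A, B and C respectively fit within the cap when $d$ is large. Theorem 2 gives their orders. ∎
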